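# Weak acyclicity of the atomic departure time choice game: heterogeneous users with forecasted costs and homogeneous users with actual costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This study examines global convergence in the departure time choice game, in which atomic users choose when to join a single bottleneck. Satsukawa, Wada and Iryo (2024) proved that the game is weakly acyclic when users are identical, have a piecewise linear schedule delay cost and respond to interpolated cost forecasts. We improve their theorem in two directions, assuming a sufficiently fine time grid and a sufficiently long horizon.

First, we give each user her own desired arrival time, value of time and single-peaked schedule delay cost, with earliness less costly than queueing. The game is weakly acyclic under a forecast read from the current queue. Every better response also lowers the mover's actual cost, and every stationary state is an epsilon-Nash equilibrium with the same epsilon as in the homogeneous theory.

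Second, for identical users with piecewise linear costs and a population above an explicit bound, we remove forecasts altogether. Whenever an epsilon-Nash equilibrium exists, one can be reached from any state by moves that each reduce the actual cost by more than epsilon.

In both settings, uncoordinated random better responses converge almost surely.

## 1. Introduction

### 1.1. Background and purpose

Many day-to-day adjustment processes fail to converge in the departure time choice (DTC) problem of Vickrey (1969). It is therefore useful to know whether individual improvements can lead to equilibrium at all. A game in which they can, from every initial state, is called *weakly acyclic* (Young, 1993; Fabrikant et al., 2013).

Satsukawa et al. (2024) formulated the DTC problem as a game among atomic users and established this property in their Theorem 2. Their proof fixes users at their equilibrium departure times one after another, beginning with the earliest. It leaves two questions open.

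The first concerns heterogeneity, which they list as future work. Their construction needs interchangeable users, because whoever has a high cost is sent to the next equilibrium departure time.

The second concerns the meaning of improvement. Their users compare their current cost with an interpolated forecast, and a move that looks profitable may raise the actual cost. The authors state that they cannot prove weak acyclicity under the usual definition, which is based on actual costs.

Our contributions are as follows. Each requires a sufficiently fine grid and a sufficiently long horizon.

1. For arbitrary heterogeneous users with single-peaked schedule delay costs (Assumption 1), we construct a pure epsilon-Nash equilibrium (Theorem 1). We prove weak acyclicity under a forecast that never underestimates the actual cost (Theorem 2).
2. In the homogeneous game, we recover the earlier convergence theorem with the added property that every move also lowers the actual cost (Corollary 1).
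3. In the homogeneous game with sufficiently many users, we prove weak acyclicity for actual costs (Theorem 3). Since an exact Nash equilibrium need not exist, an improvement here means a gain of more than $\epsilon$. The stationary states are then precisely the $\epsilon$-Nash equilibria.

Section 2 formulates the game, and Section 3 treats existence. Section 4 gives the convergence results, Section 5 an example and Section 6 the conclusion. The longer proofs are in the appendices.

### 1.2. Literature review

Equilibrium with heterogeneous users is well understood in fluid models. Lindsey (2004) studied existence and uniqueness. Iryo and Yoshii (2007) and Akamatsu et al. (2021) obtained queueing delays as dual variables of a linear programme, an idea we use in Section 3. In atomic models, pure Nash equilibria may fail to exist even for identical users (Otsubo and Rapoport, 2008; Kawasaki et al., 2018).

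Most results on fluid dynamics are negative (Iryo, 2008, 2019; Guo et al., 2018), although Jin (2021) obtained local stability for a particular dynamics. Bar-Gera et al. (2026) proved instability of local, order-preserving dynamics in a model with heterogeneous penalties. Bressan et al. (2026) proved well-posedness of a day-to-day equation for which simulations indicate instability.

Satsukawa et al. (2019) applied weak acyclicity to dynamic route choice. The closest work to ours is Satsukawa et al. (2024). From it we take the model, the notion of weak acyclicity relative to a forecast, and the use of the last user as a mover with a high cost. We also examine the earliest time chosen in a cycle of responses, a familiar device in scheduling games (see, e.g., Borenstein and Tamir, 2026). We know of no earlier proof of weak acyclicity of this game for heterogeneous users or for actual costs.

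## 2. DTC game and its basic properties

### 2.1. Formulation with heterogeneous users

There are $P\ge2$ users of size $m$ and one bottleneck of capacity $\mu$. Let $h=m/\mu$ be the minimum headway. A *profile* $\mathbf s$ gives the users distinct departure times $s_p\in\delta\mathbb Z\cap[-S,S]$. Multiples of $\delta$ are called *grid times*.

A subscript in parentheses denotes rank in the order of departure. Arrival times and trip costs are

$$d_{(k)}=\max\{s_{(k)},\,d_{(k-1)}+h\},\qquad C_p(\mathbf s)=d_p-s_p+V_p(d_p),$$

where $d_{(0)}=-\infty$.

**Assumption 1.** The function $V_p$ vanishes at a desired arrival time $t_p^*$. It is strictly decreasing before $t_p^*$, strictly increasing after it, and unbounded in both directions. There are constants $\beta\in(0,1)$ and $\gamma_p>0$ with

$$-\beta(y-x)\le V_p(y)-V_p(x)\le\gamma_p(y-x)\qquad(x<y).$$

The headway $h$ and all $t_p^*$ are multiples of $\delta$.

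Convexity is not required. Different values of time are covered by dividing each user's cost by her own value of time. We write

$$W_p(d)=d+V_p(d),\qquad b=(1-\beta)h,\qquad \gamma=\max_p\gamma_p.$$

Then $C_p=W_p(d_p)-s_p$, and $W_p$ increases at a rate between $1-\beta$ and $1+\gamma_p$. A profile is an *$\epsilon$-Nash equilibrium* if no unilateral move lowers a user's actual cost by more than $\epsilon$.

The *homogeneous game* of Satsukawa et al. (2024) has $V_p(d)=V(d)=\max\{-\beta d,\gamma d\}$. For this game, put

$$\rho=\frac{\beta\gamma}{\beta+\gamma}(P-1)h,\qquad t^-=-\rho/\beta,\qquad t^+=\rho/\gamma.$$

Their equilibrium $\mathbf s^e$ has arrival times $t^-,t^-+h,\dots,t^+$, and every user pays $\rho$. When its departure times are grid times, it is an $\epsilon$-Nash equilibrium for all $\epsilon\ge(1+\gamma)h$ (their Theorem 1).

### 2.2. Forecasted costs and better responses

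A grid time is *vacant* if nobody departs at it. Let $A(t\mid\mathbf s)$ be the larger of $t$ and $d+h$, where $d$ is the arrival time of the last user departing before $t$ (or $-\infty$ if there is none). For vacant $t$, this is the arrival time of an additional vehicle departing at $t$. It is nondecreasing in $t$.

We define the *forecasted cost* by

$$\hat C_p(t\mid\mathbf s)=W_p\big(A(t\mid\mathbf s)\big)-t.$$

Thus a user takes the observed queue as given, as in fluid models. Her actual cost after moving to $t$ is $C_p(t,\mathbf s_{-p})=W_p(A(t\mid\mathbf s_{-p}))-t$, where $\mathbf s_{-p}$ is the profile without her.

**Definition 1.** A move of user $p$ to a vacant time $t$ is a *better response* if $\hat C_p(t\mid\mathbf s)<C_p(\mathbf s)$. A profile with no better response is *stationary*.

**Lemma 1.** For every vacant $t$,

$$C_p(t,\mathbf s_{-p})\le\hat C_p(t\mid\mathbf s)\le C_p(t,\mathbf s_{-p})+(1+\gamma_p)h.$$

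Hence every better response lowers the mover's actual cost, and every stationary profile is a $(1+\gamma)h$-Nash equilibrium.

*Proof.* Expanding the recursion for arrival times gives

$$A(t\mid\mathbf s)=\max_{u\le t}\big(u+h\,\#\{q:u\le s_q<t\}\big).$$

Deleting $p$ lowers each count by zero or one. It therefore lowers $A$ by an amount in $[0,h]$. ∎

### 2.3. Properties of the queue

A grid time is *busy* if it lies in $[s_p,d_p+h)$ for some $p$, and *idle* otherwise. A *platoon* is a maximal set of users departing at consecutive grid times. The recursion gives the following facts, which also hold for profiles with fewer than $P$ users.

- **(Q1)** The busy times are exactly the grid times in the disjoint intervals $[d_p,d_p+h)$. Thus $n$ users keep $nh/\delta$ grid times busy, and no actual or forecasted queueing delay exceeds $Ph$. A grid time $t$ is idle if and only if it is vacant and $A(t)=t$.
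- **(Q2)** Suppose $t$ is vacant and a user departs at $t+\delta$ and arrives at $d$. Then $A(t)=d$ if $t$ is busy, and $A(t)=t=d-\delta$ if $t$ is idle.
- **(Q3)** Consecutive members of a platoon arrive $h$ apart.

**Lemma 2.** Fix a user $p$ and a profile $\mathbf r$ of at most $P$ users, with $S\ge|t_p^*|+Ph$. Let $f$ be the first idle time of $\mathbf r$ at or after $t_p^*$. Let $t$ minimise $W_p(A(t\mid\mathbf r))-t$ over the vacant times in $[-S,S]$. Then:

(a) $t\le f\le t_p^*+Ph$, and the minimum is at most $V_p(f)$;

(b) if $t<f$, then $t+\delta$ is occupied and $(t,f)$ contains no idle time.

*Proof.* The bound on $f$ follows from (Q1). The time $f$ costs $V_p(f)$, and every later time costs more. This proves (a).

Let $t<f$. An idle time $\tau\in(t,f)$ would satisfy $t\le A(t)\le\tau<t_p^*$, and so would be cheaper than $t$. Now suppose $t+\delta$ is vacant. If $t$ is busy, then $A(t+\delta)=A(t)$. If $t$ is idle, then so is $t+\delta$, and $t+\delta\le t_p^*$. In both cases $t+\delta$ is cheaper than $t$, a contradiction. ∎

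## 3. Existence of a stationary epsilon-Nash equilibrium

With heterogeneous users we have no closed form like $\mathbf s^e$, so we first show that a stationary profile exists.

**Theorem 1.** Under Assumption 1, there are $\delta_0\in(0,b/2)$ and $T_0$, depending only on $h$ and $V_1,\dots,V_P$, with the following property. If $\delta\le\delta_0$ and $S\ge T_0$, the game has a stationary profile with all departure times in $[-T_0,T_0]$. In particular, it has a pure $(1+\gamma)h$-Nash equilibrium.

*Proof.* We give the outline here and the details in Appendix A. Assign the users to arrival slots $x,x+h,x+2h,\dots$, and read the supporting prices as queueing delays. The difficulty is that the first user of a busy period cannot queue, so her slot must be occupied and have price zero. A counting argument shows that, as $x$ increases, the first slot cannot pass directly from being empty to requiring a positive price. This determines the first busy period, and the later ones are constructed in the same way. ∎

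## 4. Global convergence of the DTC game

### 4.1. Weak acyclicity with heterogeneous users

**Theorem 2.** Let Assumption 1 hold, let $\delta\le\delta_0$, and let $S$ be sufficiently large. Then the DTC game is weakly acyclic under the better responses of Definition 1:

(i) from every profile, a finite path of better responses leads to a stationary profile;

(ii) each move on the path strictly lowers the mover's actual cost, and the final profile is a $(1+\gamma)m/\mu$-Nash equilibrium.

*Proof.* We use two lemmas, proved in Appendix B. The first says that users who do not settle can be brought next to each other.

> **Lemma 3.** For sufficiently large $S$, a path of better responses leads from any profile to one that is stationary or contains a platoon of at least two users.

The second says that a large enough platoon makes every profile in a bounded window reachable, whatever the users' preferences.

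> **Lemma 4.** Given $\eta\ge0$ and $T_0>0$, there is $S_0$, independent of $\delta$, such that the following holds for $S\ge S_0$. Suppose $K\ge2$ and $(K-1)b-K\delta>\eta$. From any profile with a platoon of at least $K$ users, every profile with departure times in $[-T_0,T_0]$ can be reached by moves whose forecasted gains exceed $\eta$.

Apply Lemma 3. If it yields a platoon, apply Lemma 4 with $K=2$ and $\eta=0$, which is allowed because $\delta<b/2$. Take the profile of Theorem 1 as the destination. This proves (i), and Lemma 1 gives (ii). ∎

The same lemmas strengthen the earlier theorem with its own forecast and its own destination. Appendix C recalls that forecast and gives the proof.

**Corollary 1.** In the homogeneous game, suppose that $\mathbf s^e$ lies on the grid, $\delta<b/2$ and $S$ is sufficiently large. From every profile there is a path to $\mathbf s^e$, up to relabelling of users, on which every move is an improvement both for the interpolated forecast of Satsukawa et al. (2024) and for the actual cost.

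### 4.2. Weak acyclicity with actual costs

Call a unilateral move an *$\epsilon$-improvement* if it lowers the mover's actual cost by more than $\epsilon$. A profile admits no such move exactly when it is an $\epsilon$-Nash equilibrium.

**Theorem 3.** In the homogeneous game, let $\epsilon>0$ and $K=\lfloor\epsilon/b\rfloor+2$. Suppose that $S$ is sufficiently large and

$$(K+1)(1+\gamma)\delta\le\min\{(K-1)b-\epsilon,\ \gamma h,\ \epsilon\},\tag{1}$$

$$\rho\ge(2+\gamma)Kh.\tag{2}$$

If the game has an $\epsilon$-Nash equilibrium, then from every profile a finite path of $\epsilon$-improvements leads to one. In particular, such paths exist when $\epsilon\ge(1+\gamma)m/\mu$ and $\mathbf s^e$ lies on the grid.

Condition (1) holds for all small $\delta$, independently of $P$. Condition (2) is a lower bound on $P$ that depends only on $\beta$, $\gamma$ and $\epsilon/h$.

*Proof.* The *spread* of a platoon is the cost of its last member minus that of its first. Call the platoon *mobile* if its spread exceeds $\epsilon+\delta$. Appendix D proves the following under (1) and (2).

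> **Lemma 5.** Consider a cycle of $\epsilon$-improvements in which every mover chooses a time minimising her actual cost. From some profile of the cycle, $\epsilon$-improvements lead to a profile with a mobile platoon.

> **Lemma 6.** From a profile with a mobile platoon, $\epsilon$-improvements lead to a profile with a platoon of at least $K$ users.

As long as some user has an $\epsilon$-improvement, let one such user move to a time minimising her actual cost. This process either ends at an $\epsilon$-Nash equilibrium or repeats a profile. In the latter case, Lemmas 5 and 6 produce a platoon of at least $K$ users.

By Lemma 2(a), nobody pays more than $V(Ph)+\epsilon$ in an $\epsilon$-Nash equilibrium. Its departure times therefore lie in an interval independent of $S$. Condition (1) gives $(K-1)b-K\delta>\epsilon$, so Lemma 4 with $\eta=\epsilon$ reaches such an equilibrium. By Lemma 1, the moves it uses are $\epsilon$-improvements. ∎

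### 4.3. Convergence of better response dynamics

Consider the following dynamics. Each day, one user and one grid time in $[-S,S]$ are drawn uniformly and independently. The user moves to that time if it is vacant and the move is acceptable.

**Proposition 1.** From any initial profile, this dynamics almost surely stops after finitely many days:

(a) at a $(1+\gamma)h$-Nash equilibrium, under the hypotheses of Theorem 2, if the acceptable moves are the better responses;

(b) at an $\epsilon$-Nash equilibrium, under the hypotheses of Theorem 3 (including existence), if the acceptable moves are the $\epsilon$-improvements.

*Proof.* The dynamics is a finite Markov chain. By the relevant theorem, an absorbing state is accessible from every state, and all absorbing states are equilibria of the stated kind. ∎

### 4.4. Discussion of the convergence mechanism

The path of Satsukawa et al. (2024) protects equilibrated users from being overtaken. Our paths rely on overtaking. When the last of $n$ users in a platoon moves to its front, she departs only $n\delta$ earlier but arrives at least $(n-1)h$ earlier. On a fine grid this benefits any user who prefers earliness to queueing, which is why the argument survives heterogeneity.

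These paths may travel far from equilibrium before returning. We therefore claim neither Lyapunov stability nor fast convergence, and there is no conflict with the instability results in Section 1.2.

## 5. Numerical example

The experiments of Satsukawa et al. (2024) use $P=101$, $h=1$, $\beta=0.5$, $\gamma=2$, $\delta=0.01$ and $\epsilon=3$. These values give $b=0.5$, $K=8$ and $\rho=40$.

Condition (1) reads $0.27\le0.5$, and condition (2) reads $40\ge32$. With the other parameters fixed, (2) holds for all $P\ge81$. Theorem 3 thus covers their population and grid, although our proof needs a longer horizon than their interval $[-100,100]$.

## 6. Conclusion

For a fine grid and a long horizon, we proved weak acyclicity of the DTC game in two settings. With heterogeneous single-peaked preferences, it holds under a forecast whose better responses always lower actual costs. With sufficiently many identical users, it holds for actual gains above $\epsilon$ whenever an $\epsilon$-Nash equilibrium exists.

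We have not proved Theorem 3 for heterogeneous users or for populations violating (2). The bound $\delta_0$ comes from a compactness argument and is not explicit. It also remains to find paths that stay near the rush hour and to estimate convergence times.

## Appendix A. Proof of Theorem 1

### A.1. Two assignment problems

Let $N$ be a nonempty set of users, let $e_N=\min_{p\in N}t_p^*$, and let $x\le e_N$ be real.

- *Problem I* assigns the users of $N$ to distinct slots among $x,x+h,x+2h,\dots$ so as to minimise their total schedule delay cost.
- *Problem II* is the same, with two copies of slot $x$.

In an optimal assignment of either problem, each user is within $Ph$ of her desired time. Otherwise, one of the next $P$ slots towards that time would be empty and better. Hence, for $x$ in a bounded set, only finitely many assignments of slot indices matter.

Prices $q\ge0$ *support* an assignment if empty slots have price zero and each user's slot minimises $V_p+q$. We use the duality theorem for the assignment problem (Koopmans and Beckmann, 1957; Shapley and Shubik, 1971): every optimal assignment has supporting prices, every supported assignment is optimal, and its prices support all optimal assignments. To apply it here, truncate the slots at one later than $\max_pt_p^*+Ph$ and give all subsequent slots price zero.

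Define

$$Z_N=\{x\le e_N:\text{some optimum of I leaves slot }x\text{ empty}\},$$

$$D_N=\{x\le e_N:\text{some optimum of II uses both copies of slot }x\}.$$

By continuity and the finiteness just noted, both sets are closed. Moreover, $D_N\subseteq[e_N-Ph,e_N]$ is compact.

**Lemma 7.** The sets $Z_N$ and $D_N$ are disjoint.

*Proof.* Suppose $x$ lies in both. Let $a$ be an optimum of I that leaves slot $x$ empty, with supporting prices $q$. Let $a'$ be an optimum of II that uses both copies. With the second copy priced at zero, $q$ supports $a$ in II, so it also supports $a'$.

Let $y=x+kh$ be the first slot after $x$ with price zero. The slots strictly between $x$ and $y$ have positive prices, so $a'$ places $k+1$ users before $y$. Each of them has $t_p^*<y$, since otherwise she would strictly prefer $y$. Each therefore strictly prefers $y$ to every later slot. Under $a$, these $k+1$ users must occupy the $k$ slots $x+h,\dots,y$, which is impossible. ∎

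The two sets are thus a positive distance apart (an infinite distance if one is empty). Choose $\delta_0\in(0,b/2)$ smaller than this distance for every $N$.

### A.2. Construction of the busy periods

Call $x\le e_N$ *admissible for $N$* if I has a supported assignment with $q(x)=0$. Every $x<e_N-Ph$ is admissible, because slot $x$ is then empty.

An inadmissible $x$ belongs to $D_N$. Indeed, if a supported optimum of II leaves a copy empty, both copies have price zero. Deleting the empty copy then shows that $x$ is admissible.

Let $x$ be the largest admissible grid time, and take a supported assignment with $q(x)=0$. We claim that slot $x$ is occupied.

- If $x=e_N$, it is the unique best slot of a user whose desired time is $x$.
- If $x<e_N$, then $x+\delta\in D_N$. Since $\delta\le\delta_0$, we have $x\notin Z_N$.

Let $y=x+nh$ be the first empty slot, and call the users in slots $x,\dots,y-h$ a *block*. Since $q(y)=0$, users in the block satisfy $x\le t_p^*<y$, and the other users of $N$ satisfy $t_p^*>y$. Restricting the assignment and prices to the slots from $y$ onwards shows that $y$ is admissible for those other users.

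Start with all users and repeat this construction on those who remain. Each new block starts no earlier than the time $y$ of the preceding block.

### A.3. Departure times and stationarity

Within a block, put $\sigma_j=x+jh-q(x+jh)$ for $0\le j<n$. The user in slot $x+jh$ departs at $\bar\sigma_j$, the smallest grid time not below $\sigma_j$. Then $\bar\sigma_0=x$ and $\bar\sigma_j\le x+jh$.

For $j\ge1$, this user $p$ does not prefer the preceding slot. Hence

$$\sigma_j-\sigma_{j-1}\ge W_p(x+jh)-W_p(x+(j-1)h)\ge b>\delta.$$

Departure times are therefore strictly increasing, and every user arrives at her assigned slot. All these times lie in $[-T_0,T_0]$ for $T_0=\max_p|t_p^*|+Ph$.

Fix a user $p$ in the block, and let $u_p$ be her minimum of $V_p+q$ over the slots. Rounding up gives $C_p\le u_p$. Consider a vacant time $t$.

- If $t<x$, then $A(t)\le x\le t_p^*$. Hence $\hat C_p(t)\ge V_p(x)\ge u_p$.
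- If $\bar\sigma_{j-1}<t<\bar\sigma_j$, then $A(t)=x+jh$ and $t<\sigma_j$. Hence $\hat C_p(t)>V_p(x+jh)+q(x+jh)\ge u_p$.
- If $t>\bar\sigma_{n-1}$, then $A(t)\ge y>t_p^*$. Hence $\hat C_p(t)\ge V_p(y)\ge u_p$.

The profile is stationary, and Lemma 1 completes the proof. ∎

## Appendix B. Proofs of the lemmas for Theorem 2

We regard a cycle of moves as repeated periodically. Every time left during a cycle is also a destination in it. So if $t_0$ is the earliest destination, the users departing before $t_0$ never move. We call them *frozen*. A user who moves to $t_0$ keeps the same cost until her next move, which is to a later time.

### B.1. Proof of Lemma 3

While the profile is not stationary, let some user with a better response move to a time minimising her forecasted cost. Suppose that this produces neither a stationary profile nor a platoon of at least two users.

Consider a move of $p$ to $t$, and apply Lemma 2 with $\mathbf r=\mathbf s$. If $t<f$, then $t+\delta$ is occupied. Its occupant must be $p$, since no platoon of two arises. By (Q2), her forecast is then $C_p+\delta$ if $t$ is busy. If $t$ is idle, then $t<t_p^*$ and her forecast is $V_p(t)>V_p(t+\delta)=C_p$. Neither is an improvement. Hence $t=f$: every mover goes to an idle time at or after her desired time.

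There are finitely many profiles, so the process contains a cycle. A user $p$ who moves to its earliest destination $t_0$ pays $V_p(t_0)$, with $t_0\ge t_p^*$. Every later time has a higher forecasted cost for her. She cannot move again, a contradiction. ∎

### B.2. Proof of Lemma 4

A *leapfrog* moves the last member of a platoon to the grid time just before its first member. For a platoon of size $n\ge K$, (Q2) and (Q3) show that the forecasted gain is at least

$$(n-1)b-n\delta\ge(K-1)b-K\delta>\eta.$$

Here we used $b>\delta$, which follows from the hypothesis. A leapfrog moves the rear of the platoon one grid step earlier. The platoon keeps its members and absorbs any platoon that it touches, so it leaves only vacant times along its way.

Put $Q=Ph$. Choose a multiple $T$ of $h$, with $T\ge T_0$ and $T\ge\max_p|t_p^*|$, and then choose $T'\ge T$, so that for every $p$

$$\min\{V_p(-T),V_p(T)\}>\eta+Q+\max_{|d|\le T_0+Q}V_p(d),\tag{3}$$

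$$V_p(-T')>\eta+Q+V_p(T+2Q).\tag{4}$$

Let $S_0=T'+2Q$. A platoon spans at most $P\delta\le Q$, so all the following moves stay in $[-S,S]$.

**Step 1.** Leapfrog until all members of the platoon depart before $-T'-Q$. While a member remains there, she arrives before $-T'$ and pays at least $V_p(-T')$.

**Step 2.** Fill each vacant time among $T+\delta,\dots,T+K\delta$ with one of these members. The forecasted cost is at most $Q+V_p(T+2Q)$, so by (4) each move gains more than $\eta$. These $K$ times now belong to one platoon.

**Step 3.** Leapfrog this platoon until all its members depart before $-T-Q$. Now nobody departs in $[-T-Q,T]$.

**Step 4.** Move the users, in any order, to their prescribed times in $[-T_0,T_0]$. A user not yet moved arrives outside $[-T,T]$, and her prescribed time is vacant. By (3), her forecasted gain exceeds $\eta$. ∎

## Appendix C. Proof of Corollary 1

The interpolated forecast $\tilde C$ of Satsukawa et al. (2024) is defined as follows.

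- If $d_{(k+1)}=d_{(k)}+h$, it is linear between $(s_{(k)},C_{(k)})$ and $(s_{(k+1)},C_{(k+1)})$.
- Otherwise, and also for $k=P$, it is linear between $(s_{(k)},C_{(k)})$ and $(d_{(k)},V(d_{(k)}))$.
- At all remaining times, $\tilde C(t)=V(t)$.

We have $\tilde C\le\hat C$. In the first case, $\hat C$ is the affine function $W(d_{(k+1)})-t$, which is at least the interpolant at both endpoints. In the second, $\tilde C(t)=W(d_{(k)})-t<\hat C(t)$. In the third, the inequality follows from $A(t)\ge t$.

Our better responses are therefore improvements in both required senses. By Lemma 4, they lead to $\mathbf s^e$ from any profile with a platoon of at least two users. By Lemma 3, it remains to pass from a stationary profile to such a profile or to $\mathbf s^e$.

A stationary profile has no idle time $\tau$ between two departures. If $\tau\ge0$, a later user would prefer it, and if $\tau<0$, an earlier user would. Thus $d_{(k)}=s_{(1)}+(k-1)h$. If the last user queues, move her to $d_{(P)}$. This is an improvement in both senses and changes no arrival time. Three cases remain.

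**Case (i): $C_{(k)}>C_{(k+1)}$ for some $k$.** Costs increase along a platoon, so $t=s_{(k+1)}-\delta$ is vacant. Move the user of rank $k$ there. Interpolation gives $\tilde C(t)<C_{(k)}$. If $t\le d_{(k)}$, she keeps her arrival time and queues less. Otherwise $d_{(k)}<t<d_{(k+1)}$, and she pays $V(t)<C_{(k)}$ by convexity. The move creates the required platoon.

**Case (ii): costs are nondecreasing and $C_{(1)}<C_{(P)}$.** Then $V(s_{(1)})<V(d_{(P)})$, which forces $s_{(1)}>t^-$ and $d_{(P)}>t^+$. Since $t^-\le s_{(1)}-\delta<d_{(P)}$, we have $V(s_{(1)}-\delta)<V(d_{(P)})$. Moving the last user to $s_{(1)}-\delta$ is an improvement in both senses and creates the required platoon.

**Case (iii): all costs are equal.** Then $s_{(1)}=t^-$, and the profile is $\mathbf s^e$. ∎

## Appendix D. Proofs of the lemmas for Theorem 3

Since $(K-1)b-\epsilon\le b$, condition (1) implies

$$K\delta\le\min\{h,\gamma h,\epsilon\},\qquad K(1+\gamma)\delta\le b-\delta.\tag{5}$$

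We use three facts about the homogeneous game.

- **(H1)** From one member of a platoon to the next, the cost rises by at least $b-\delta$ and at most $(1+\gamma)h$. In particular, a platoon of at least $K$ users is mobile.
- **(H2)** A user who moves to the grid time just before a platoon pays at most $\delta$ more than its first member did, by (Q2) and Lemma 1. By (H1), the same bound holds for the first member of the resulting platoon.
- **(H3)** In every profile someone pays at least $\rho$, because $d_{(P)}-d_{(1)}\ge t^+-t^-$.

All destinations below lie in $[-4Ph,4Ph]$, so the horizon does not restrict them.

### D.1. Proof of Lemma 5

Let $t_0$ be the earliest destination in the cycle, and let $N$ be the number of users who are not frozen (see Appendix B). Consider a move of a user $p$ to $t_0$ from a profile $\mathbf s$. Let $a$ be her new arrival time and $c_0=W(a)-t_0$ her new cost. Both depend only on the frozen users.

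Her next move is to some $t_1>t_0$, at a cost

$$c_1<c_0-\epsilon.$$

Let $\mathbf y$ be the profile just after that move.

Apply Lemma 2 to $\mathbf s_{-p}$, whose first nonnegative idle time is $f$. We cannot have $t_0=f$, since no later time would then be cheaper. So $t_0+\delta$ is occupied, and $(t_0,f)$ contains no idle time.

Put $a'=\max\{a,t_0+\delta\}$. The $n\le N-1$ users of $\mathbf s_{-p}$ who depart in $(t_0,f)$ arrive at $a',a'+h,\dots,f-h$. Thus $f=a'+nh$. Define

$$z=a'+(N-1)h.$$

Then $0\le f\le z$ and $c_0\le V(f)\le V(z)$. We distinguish two cases.

#### Case 1: $n<N-1$ or $a=t_0$

*A preliminary bound.* We first show that if $n=N-1$ and $a=t_0$, everyone in $\mathbf y$ departs before $z$. This holds just after $p$ moves to $t_0$, because $f=z$.

While $p$ stays at $t_0$, consider any other mover and delete her from the profile. The frozen users keep no time from $t_0$ onwards busy. The other $N-1$ users keep $(N-1)h/\delta$ times busy, which is one fewer than the number of grid times in $[t_0,z)$. So some $\tau\in(t_0,z)$ is idle. Since $V(t_0)=c_0\le V(z)$, we have $V(\tau)<V(z)$. The mover therefore chooses a time before $z$. Finally, $t_1<z$ because $c_1<V(z)$.

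*Building the platoon.* Start from $\mathbf y$, and let $\Pi$ be the platoon containing the time $t_1$. As long as the last user of the profile is outside $\Pi$, move her to the time just before $\Pi$. We claim that before step $k\le K$:

(a) $\Pi$ has at least $k$ members, and its first member pays at most $c_1+(k-1)\delta$;

(b) all $N$ non-frozen users depart strictly after $t_0$;

(c) the last user pays at least $c_0+k\delta$.

Claim (a) follows from (H2). Claim (b) holds in $\mathbf y$. It is preserved because the destination at step $k$ is at least $t_0$ and, by (5), costs at most $c_1+k\delta<c_0$. The destination therefore differs from $t_0$.

By (b), the last user arrives no earlier than $z$. If $n<N-1$, she pays at least

$$V(z)\ge V(f)+\gamma h\ge c_0+K\delta.$$

If $n=N-1$, the preliminary bound applies, and the last departure time falls by at least $\delta$ at each step. She then departs by $z-k\delta$ and pays at least $V(z)+k\delta$. This proves (c).

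By (a), (c) and (H2), every step is an $\epsilon$-improvement. If the last user belongs to $\Pi$ before some step $k\le K$, the spread of $\Pi$ is at least $c_0-c_1+\delta>\epsilon+\delta$. Otherwise $\Pi$ reaches size $K$. Either way it is mobile.

#### Case 2: $n=N-1$ and $a>t_0$

Here $a'=a$ and $f=z$.

*A preliminary bound.* Every destination in the cycle is at most $z$. To see this, delete the mover. The frozen users keep no time from $a$ onwards busy, so by (Q1) the other $N-1$ users leave an idle time $\tau\in[a,z]$. Since $V(a)\le c_0\le V(z)$, we have $V(\tau)\le V(z)$. All times after $z$ cost more.

The time left by $p$ is itself a destination in the cycle, so $t_0+\delta<s_p\le f$. In $\mathbf s$, let $i$ be the rank of $p$. Let $\Pi$ be the platoon beginning at $t_0+\delta$, and let $j$ be the rank of its first member. Because $s_p\le f$, the users of ranks $j,\dots,i$ arrive at headway $h$. Since $t_0$ is busy, (Q2) gives $c_0=C_{(j)}+\delta$. Hence

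$$\Gamma:=C_{(i)}-C_{(j)}>\epsilon+\delta.$$

*Building the platoon.* Start from $\mathbf s$ and keep the rank $i$ fixed. As long as the user of rank $i$ is outside $\Pi$, move her to the time $t$ just before $\Pi$. By (H2), this is an $\epsilon$-improvement whenever $\Gamma>\epsilon+\delta$.

After the move, ranks $j,\dots,i$ again arrive at headway $h$, beginning at $A(t)$. By (Q2), these arrival times are unchanged if $t$ is busy, and are all $\delta$ earlier if $t$ is idle. The time $s_{(j)}$ falls by exactly $\delta$, and $s_{(i)}$ falls by at least $\delta$. Thus $\Gamma$ does not decrease if $t$ is busy, and decreases by at most $(1+\gamma)\delta$ if $t$ is idle.

If $\Pi$ merges with a platoon in front, reset $j$ to the rank of its new first member. This preserves the headway property and, by (H1), increases $\Gamma$ by at least $b-\delta$.

The first destination, $t_0$, is busy. If a destination $t$ is busy and no merger occurs, the next destination $t-\delta$ is busy too. A merger therefore precedes the first idle destination. By (5), $\Gamma$ stays at or above its initial value for $K$ steps.

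Within these steps, $\Pi$ either reaches size $K$ or comes to contain rank $i$. In the latter case its spread is at least $\Gamma$. In both cases it is mobile. ∎

### D.2. Proof of Lemma 6

Consider a mobile platoon of size $n<K$ whose first member arrives at $d$. Its spread is

$$W(d+(n-1)h)-W(d)-(n-1)\delta.$$

Its last member arrives after time $0$, since otherwise the spread would be at most $(K-2)b\le\epsilon$.

By (H2), a leapfrog is an $\epsilon$-improvement. If its destination is busy, $d$ is unchanged. If its destination is idle and nonnegative, the arrival times shift by $\delta$ within a range where $W$ is linear. The spread is unchanged in both cases, and a merger can only increase it.

Repeat the leapfrog. The platoon cannot move earlier indefinitely while its last member arrives after $0$. So either it reaches size $K$, and we are done, or a leapfrog is made to an idle time $t<0$. In that case

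$$t=d-\delta>-(n-1)h-\delta\ge-(K-1)h,$$

and the first member of the resulting platoon pays less than $(K-1)h$.

Now enlarge this platoon from the front. By (H2) and (5), during the at most $K-2$ additions needed, both the newcomer and the first member pay less than $Kh$. While the size is below $K$, (H1) and (2) show that every member pays less than

$$Kh+K(1+\gamma)h\le\rho.$$

By (H3), some user outside the platoon pays at least $\rho$. Moving her to the front gains more than $\rho-Kh\ge Kh>\epsilon$. The platoon therefore reaches size $K$ through $\epsilon$-improvements. ∎
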